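# On the Degree of Complete Permutation-Invariant Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraphs, relational databases, nested sets and the weights of neural networks are arrays whose meaning is unchanged by a group of permutations. Invariant polynomials of sufficiently high degree determine such an array up to symmetry, but the degree required has been unknown for most of these data types. For an array with $N$ entries, the general guarantee is Göbel's quadratic bound, which the alternating group attains. In this work, we show that near-linear degree suffices for all the data types above. We first prove a lower bound of $\Omega(N)$ for connected relational schemas with bounded arity, bounded incidence and sufficiently large types. We then prove that: 1) degree $O(N\log^2N)$ is complete for every relational schema, whatever its arities and number of channels; 2) degree $N\operatorname{polylog}N$ is complete for every primitive group except the alternating group, and remains so under boundedly many relational and wreath products. Up to logarithmic factors, the required degree is therefore $n^k$ for tensors of fixed order $k$ on $n$ nodes, and $hn^2$ for the weights of a network with $h$ hidden layers of width $n$.

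## 1 Introduction

Many learning problems take as input an array whose indices have no preferred order. Examples include higher-order graph data (Maron et al., 2019), interaction matrices (Hartford et al., 2018), databases (Graham et al., 2019), nested sets (Wang et al., 2020), and the parameters of another neural network (Navon et al., 2023).

A model for such inputs should be invariant under relabeling. It should also be *complete*, meaning that it separates inputs that are not relabelings of each other. Invariant polynomials give a standard scale for this property (Puny et al., 2023), and the least degree at which they are complete is the *separation degree*. The same number governs the sample complexity of recovering an array from noisy, randomly relabeled copies (Bandeira et al., 2023).

For a plain set of $N$ elements, degree $N$ suffices. For more structured arrays, one can fall back on the bound $\max\{N,\binom N2\}$ of Göbel (1995). It gives $O(n^{2k})$ for order-$k$ tensors and $O(h^2n^4)$ for networks of depth $h$ and width $n$. This raises the question: *how does the separation degree of structured data grow with the size of the input?*

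We begin with a lower bound. We show that **the degrees needed by different tables of a schema add up**. For example, the degree needed for network weights grows linearly with depth.

We then show that **degree $O(N\log^2N)$ is complete for every relational schema**. The main tool is a row-marking procedure that determines the multiset of entries in every column of a matrix. The procedure works on long lists of candidate inputs, which allows it to be composed. In this way we establish **near-linear completeness for hierarchical symmetries of bounded depth**, and for **every primitive group other than the alternating group**.

## 2 Related Works

Degree bounds for generating and separating invariants are a classical subject (Derksen & Kemper, 2015; Kohls & Kraft, 2010). For permutation groups, Göbel's bound is exact in the worst case: every $A_N$-invariant of degree below $\binom N2$ is symmetric. Dym & Gortler (2022) show that linearly *many* invariants suffice, which leaves their degree open.

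The closest work is Hordan et al. (2026). They determine the separation degree of point clouds in fixed dimension, up to constants. For weighted graphs on $n$ nodes, they prove bounds $\Omega(n^2)$ and $O(n^3)$, improving the $O(n^4)$ bound of Thiéry (2000). Weighted graphs are the case of our setting with one type and one binary table. We use two devices from their paper: summing a selector polynomial over the group, and obtaining lower bounds from rotations of coprime orders. We know of no earlier near-linear bound for higher-order tensors, multi-table data or weight spaces.

Several other ideas in our proofs have earlier sources. The twisted cycle in the lower bound is a simple instance of the construction of Cai et al. (1992). Marking at decreasing scales resembles valence reduction (Zemlyachenko et al., 1985), and we account for it by the smaller-half argument of Hopcroft (1971). Halving a list of candidates is standard in exact learning (Littlestone, 1988; Hegedüs, 1995). Lemma A.3 is a familiar isolation argument; see Wigderson & Yehudayoff (2012).

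## 3 Preliminary

### 3.1 Notations and Definitions

We write $[n]=\{1,\dots,n\}$, and logarithms have base 2. A permutation group $G$ on a set $X$ of size $N\ge2$ acts on arrays $w\in\mathbb R^X$ by $w^g(i)=w(g(i))$.

**Definition 3.1 (Separation degree).** $D(G)$ is the least $D$ such that any two arrays in different orbits are separated by a $G$-invariant polynomial of degree at most $D$.

Allowing each entry to be a vector of channels does not change $D(G)$. Given two such arrays, apply to each entry a linear functional that is injective on the finitely many vectors that occur. This preserves inequivalence and does not increase degrees. Conversely, scalar arrays can be padded with zero channels.

### 3.2 Relational and Hierarchical Symmetries

A *schema* consists of finitely many *types* $x$, each with a size $n_x\ge2$, and a finite set of *tables*. A table is a tuple $R=(x_1,\dots,x_k)$ of types, with repetitions allowed. Its positions are *slots*, and $k\ge1$ is its *arity*. Every type occurs in some table. Two tables with the same tuple are treated as channels of one table.

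The entries of $R$ are indexed by $[n_{x_1}]\times\dots\times[n_{x_k}]$, and their number is $|R|$. The index set $X$ is the disjoint union over all tables, so $N=\sum_R|R|$. The *full group* $\prod_xS_{n_x}$ acts on all slots simultaneously.

In each table, choose one slot of largest size and call it *leading*. A type is *free* if it occurs only in leading slots, and *anchored* otherwise.

**Definition 3.2 (Relational group).** A relational group is a group
$$G=H\times\prod_{y\text{ free}}G_y$$
acting on $X$, where $H$ is any subgroup of $\prod_{x\text{ anchored}}S_{n_x}$ and $G_y\le S_{n_y}$. The groups $G_y$ are its *free factors*.

Hierarchies are described by wreath products. If $K$ acts on $A$ and $L$ acts on $B$, then $K\wr L$ acts on $A\times B$. It applies independent elements of $K$ inside the *blocks* $A\times\{i\}$ and permutes the blocks by $L$.

## 4 How Large Must the Degree Be?

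Two types are *adjacent* if they occur in a common table, and a schema is *connected* if this graph is connected. In a connected schema, the largest table alone does not determine the separation degree.

**Theorem 4.1 (Linear degree is necessary).** Consider a connected schema with arities at most $k$ and at least one table of arity at least two. Suppose every type occurs in at most $\Delta$ tables and has size at least $12k^2\Delta$. Then its full group satisfies
$$D(G)\ge c_kN/\Delta,$$
where $c_k>0$ depends only on $k$.

**Key idea.** We place signs along a closed walk through the schema, so that only their product survives relabeling. In a large table $R$, we multiply the sign by a wave of odd period $\Omega(|R|)$. An invariant that detects the product must complete a full period in every such table. The proof is in Appendix B.

## 5 On the Completeness of Invariants of Near-Linear Degree

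In this section, we introduce a quantity that bounds the separation degree and behaves well under composition. We then bound it for a wide range of groups. Proofs are in Appendix A.

### 5.1 Eliminating Candidates Through Row Marking

A *list* is a finite nonempty set $Y\subset\mathbb R^X$. It is *balanced on* $A\subseteq X$ if all its members have the same multiset of entries on $A$. It is *balanced* if this holds for $A=X$.

A *cut* by a polynomial $p$ replaces $Y$ with $\{w\in Y:p(w)\ne0\}$, which must be nonempty. Its *cost* is $\deg p$. Successive cuts multiply the polynomials and add the costs.

**Definition 5.1 (Overhead).** The overhead $\lambda(G)$ is the least $\lambda\ge1$ with the following property. For every real $E\ge1$, every balanced list that meets at most $2^E$ orbits can be cut to a subset of one orbit at cost at most $\lambda EN$.

**Proposition 5.2 (Overhead bounds degree).** For every permutation group $G$ on $N$ points:

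1. If a balanced list is a union of at most $2^E$ orbits, with $E\ge1$, then the indicator of each of these orbits agrees on the list with an invariant of degree at most $2\lambda(G)EN$.
2. $D(G)\le2\lambda(G)N$.
3. $\lambda(G)\le1+\log|G|$, and $\lambda(S_N)=1$.

Once a list is balanced on a small set, testing the entries of that set is cheap. The main difficulty is to achieve balance on many small sets. For an $m\times n$ matrix, a test that uses only the overall multiset costs up to $mn$, and repeating it for all $n$ columns would be too expensive.

**Theorem 5.3 (Row marking).** Let $m\ge n\ge2$. Let $Y$ be a balanced list of $m\times n$ matrices that meets at most $2^E$ orbits of $S_m\times S_n$. At cost at most $8mn(E+\log^2m)$, it can be cut to a list that is balanced on every column.

**Key idea.** We maintain a partition of the columns. If every row is constant on each part apart from $\sigma$ entries, then a test on a whole part costs only $O(\sigma m)$. Marking a row with exactly $\sigma$ exceptional entries splits off $\sigma$ columns, and adds only $\log m$ bits of uncertainty. The cost of resolving that uncertainty is thus proportional to the progress made, up to a logarithm.

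### 5.2 Completeness for Relational and Hierarchical Data

**Theorem 5.4 (Relational groups).** If every free factor of a relational group $G$ has overhead at most $\lambda_*\ge1$, then
$$\lambda(G)=O\big(\log N\,(\log N+\lambda_*)\big).$$
In particular, the full group of every schema satisfies $D(G)=O(N\log^2N)$. The implied constants are absolute.

**Key idea.** Row marking leads to a list that is balanced on every line in a leading direction. We then align the lines that share a type, using tests on logarithmically many lines at a time. An anchored type $x$ can be ordered outright at cost $n_x^2$, because it occurs beside a slot that is at least as large.

**Theorem 5.5 (Wreath products).** If $K\wr L$ acts on $N$ points, then
$$\lambda(K\wr L)=O\big(\lambda(K)(\lambda(L)+\log N)\big).$$

**Key idea.** We compare blocks first by their multisets of entries. Blocks with the same multiset form a balanced list, on which Proposition 5.2 supplies orbit indicators. Each block can then be replaced by a single invariant number.

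Recall that a transitive group is *primitive* if it preserves no nontrivial partition.

**Theorem 5.6 (Primitive groups).** Every primitive group on $N$ points other than $A_N$ has overhead $O(\log^4N)$.

**Key idea.** Apart from $S_N$ and $A_N$, a primitive group either has small order or acts on a family of subsets. In the second case, its arrays can be arranged as matrices, and row marking applies.

These statements combine as follows. A group on $n\ge2$ points has *depth 0* if it is primitive and different from $A_n$, or has order at most $n^{1+\log n}$. This includes the symmetric, cyclic and dihedral groups. A group has *depth at most $t+1$* if it is one of the following:

- a group of depth at most $t$;
- a wreath product of two groups of depth at most $t$;
- a relational group whose free factors have depth at most $t$.

**Theorem 5.7 (Completeness at bounded depth).** Every group of depth at most $t$ on $N$ points satisfies $D(G)=O_t\big(N(\log N)^{2^{t+2}}\big)$.

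### 5.3 Consequences for Standard Data Types

**Corollary 5.8 (Tensors, matrices and network weights).** The following bounds hold for any number of channels.

| Data and symmetry | Lower bound | Upper bound |
|---|---|---|
| Tensors of fixed order $k\ge2$, under $S_n$ | $\Omega(n^k)$ | $O(n^k\log^2n)$ |
| $m\times n$ matrices under $S_m\times S_n$, with $m,n\ge48$ | $\Omega(mn)$ | $O(mn\log^2(mn))$ |
| MLP weights under permutations of hidden neurons | $\Omega(P)$ | $O(P\log^2P)$ |

In the last row, the multilayer perceptron has $h\ge2$ hidden layers of widths $n_1,\dots,n_h\ge144$, and $P=\sum_{i<h}n_in_{i+1}$. The same two bounds hold when sign changes of hidden neurons are also symmetries, as they are for odd activations.

For $k=2$, restricting to symmetric matrices improves the cubic bound of Hordan et al. (2026) to $O(n^2\log^2n)$.

### 5.4 Summary and Discussion

**Free and anchored types.** Theorem 5.4 allows any group on the anchored types. For example, it covers $S_m\times H$ on $m\times n$ matrices for every $H\le S_n$ when $m\ge n$. These are the sets of symmetric elements of Maron et al. (2020). Some restriction on free factors is necessary, as a single unary table under $A_N$ shows.

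**Noisy observations.** Suppose an array is observed after a uniformly random element of $G$ is applied and Gaussian noise of variance $\tau^2$ is added. As $\tau\to\infty$, distinguishing two fixed orbits takes $\Theta(\tau^{2d})$ samples, where $d$ is the first degree at which their invariants differ (Bandeira et al., 2023). Corollary 5.8 determines the worst-case exponent up to logarithmic factors.

## 6 Conclusion and Limitation

**Conclusion.** Invariants of near-linear degree are complete for relational data and for hierarchical data of bounded depth. For tensors, matrices and network weights, linear degree is also necessary.

**Limitation.** A factor of $\log^2N$ remains between the bounds in Corollary 5.8. Our results concern degree, and they do not give invariants that are efficient to evaluate. We also do not establish a near-linear bound for node signals under the automorphism group of an arbitrary graph.

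## A Proofs of the Upper Bounds

### A.1 Preparation

Throughout, $Y$ denotes the current list, and $\xi_i$ is the polynomial variable for entry $i$. A function that is constant on $Y$ stays constant after further cuts. If the coordinates of a polynomial map $\Phi$ have degree at most $\delta$, then a cut of $\Phi(Y)$ of cost $c$ lifts to a cut of $Y$ of cost at most $\delta c$.

A function $\varphi$ on $Y$ is *selectable at cost $c$* if every $w\in Y$ has a polynomial of degree at most $c$ that is nonzero at $w$ and vanishes at each $w'\in Y$ with $\varphi(w')\ne\varphi(w)$. This property passes to sublists. A function of several selectable functions is selectable at the sum of their costs.

**Lemma A.1 (Level sets).** Let $Y$ be balanced on $A$. Suppose $A$ is partitioned into $r$ cells, and every member of $Y$ is constant on each cell. Then for every $v\in\mathbb R$, the level set $\{i\in A:w(i)=v\}$ is selectable at cost $r$. In particular, it is always selectable at cost $|A|$.

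*Proof.* Given $w$, multiply $\xi_i-v$ over one representative $i$ of each cell on which $w\ne v$. If this product is nonzero at $w'$, then the level set of $w'$ is contained in that of $w$. The two sets have equal size by balance, so they coincide. ∎

If the common multiset on $A$ has $d$ distinct values, selecting all $d$ level sets makes the restriction to $A$ constant on the list. This costs at most $d|A|$, and we call it *pinning* $A$.

**Lemma A.2 (Halving).** Let $\iota$ be any function on $Y$, called the *state*. Suppose $\varphi(w)$ is determined by $\iota(w)$, is not constant on $Y$, and is selectable at cost $c$. Then a cut of cost at most $c$ makes $\varphi$ constant and at least halves $|\iota(Y)|$.

*Proof.* The values of $\varphi$ partition $\iota(Y)$ into at least two classes. Select a member of $Y$ whose state lies in a smallest class. ∎

Starting from at most $2^E$ states, there can be at most $E$ such halvings.

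**Lemma A.3 (Short witnesses).** Consider two different multisets of $n$ vectors each. There is a pattern that prescribes at most $\log(2n)$ coordinates and is matched by different numbers of vectors in the two multisets.

*Proof.* The difference of the multiplicity functions has a nonempty support $S$ with $|S|\le2n$. While $|S|>1$, choose a coordinate that is not constant on $S$. Prescribe its least frequent value among those occurring in $S$, and discard the vectors that do not match. After at most $\log(2n)$ steps, one vector remains. The difference between the two counts for the resulting pattern is the nonzero difference at that vector. ∎

### A.2 Proof of Proposition 5.2

1. Cut the list to a subset of one orbit $O_1$, using a polynomial $q$ of degree at most $\lambda(G)EN$. The invariant
$$s_1(\xi)=\sum_{g\in G}q(\xi^g)^2$$
is positive on $O_1$ and zero on the other orbits in the list. Remove $O_1$ and repeat. This gives invariants $s_j$ that are positive on $O_j$ and zero on $O_l$ for $l>j$. Their matrix of values is triangular with nonzero diagonal, so linear combinations give every indicator.

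2. Take two arrays in different orbits. If their multisets differ, an elementary symmetric polynomial of degree at most $N$ separates them. Otherwise apply part 1 with $E=1$.

3. Use $w$ itself as the state. There are at most $2^E|G|$ states. While $|Y|>1$, some level set on $X$ is not constant, so Lemmas A.1 and A.2 give a halving of cost $N$. The total cost is at most $(E+\log|G|)N\le(1+\log|G|)EN$. For $S_N$, a balanced list already lies in one orbit. ∎

### A.3 Proof of Theorem 5.3

Choose representatives $u_b$ of the orbits that meet $Y$. For each $w\in Y$, fix a representation
$$w(i,j)=u_{b(w)}\big(\rho_w(i),\pi_w(j)\big),\qquad \rho_w\in S_m,\quad\pi_w\in S_n.$$

We maintain a partition of the columns and a sequence of marked rows $i_1,\dots,i_t$. The state is
$$\iota(w)=\big(b(w),\rho_w(i_1),\dots,\rho_w(i_t)\big).$$
Between rounds, every part $P$ satisfies two conditions:

- **(a)** The set $\pi_w(P)$ is determined by $\iota(w)$ on $Y$.
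- **(b)** $Y$ is balanced on $[m]\times P$.

Both hold initially, with one part and no marked rows.

The number of *exceptions* of a row on $P$ is $|P|$ minus the largest multiplicity of a value in that row on $P$. Let $\sigma$ be the maximum of this number over all members of $Y$, all rows and all parts.

If $\sigma=0$, then in each member of $Y$ the columns within a part are identical. Condition (b) gives balance on every column, and we stop. Otherwise, choose $w^*$, a row $i$ and a part $P$ attaining $\sigma$, and perform the following round.

**Step 1: preserve the exceptions of row $i$.** Cut by the product of $\xi_{ij}-\xi_{ij'}$ over all unordered pairs $j,j'\in P$ with $w^*(i,j)\ne w^*(i,j')$. Every such pair contains an exceptional entry, so the cost is at most $\sigma|P|\le\sigma m$. In each surviving matrix, the level sets of row $i$ on $P$ refine those in $w^*$. This row therefore has at least $\sigma$ exceptions, and so exactly $\sigma$.

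**Step 2: make level sets cheap.** Order $P$ arbitrarily. A *break* is a pair of consecutive entries on $P$, in the same row, with different values. Each matrix has at most $2\sigma m$ breaks. Choose a member of $Y$ with the most breaks, and cut by the product of the corresponding differences. All survivors have exactly the same breaks.

These breaks divide $[m]\times P$ into at most $(2\sigma+1)m\le3\sigma m$ runs, and every survivor is constant on each run. By (b) and Lemma A.1, every level set on $[m]\times P$ is now selectable at cost $3\sigma m$.

**Step 3: mark row $i$.** Append $\rho_w(i)$ to the state. This multiplies the number of states by at most $m$. By (a), the state determines the multiset in row $i$ on $P$. While this multiset is not constant, the count of some value in it is not constant. That count is a function of a level set on $[m]\times P$, so we can halve at cost $3\sigma m$. Continue until $Y$ is balanced on $\{i\}\times P$.

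**Step 4: split the part.** Pin $\{i\}\times P$. It has at most $\sigma+1$ distinct values, so this costs at most $2\sigma m$. Replace $P$ by the level sets of the pinned row. If a new part $P'$ carries the value $v$, then
$$\pi_w(P')=\{j\in\pi_w(P):u_{b(w)}(\rho_w(i),j)=v\}.$$
Thus (a) holds for the new parts.

**Step 5: restore balance.** By (a), the state determines the multiset on $[m]\times P'$ for each new part $P'$. The count of any value there is a function of a level set on $[m]\times P$. Halve at cost $3\sigma m$ until all these counts are constant. This restores (b).

**Total cost.** Every round splits a part, so the process ends after some number $T$ of rounds. Let $\sigma_t$ be the value of $\sigma$ in round $t$. The maximum number of exceptions cannot increase when parts or lists shrink. Hence $n\ge\sigma_1\ge\dots\ge\sigma_T$.

In round $t$, the $\sigma_t$ columns outside a largest level set move to parts of at most half the previous size. This happens at most $\log n$ times to each column, so
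$$\sum_t\sigma_t\le n\log n.$$
Steps 1, 2 and 4 therefore cost at most $5mn\log n$ in total.

Let $h_t$ be the number of halvings in round $t$. At least one state always remains, so $\sum_{s\le t}h_s\le E+t\log m$. Set $\sigma_{T+1}=0$. Summation by parts gives
$$\sum_th_t\sigma_t=\sum_t(\sigma_t-\sigma_{t+1})\sum_{s\le t}h_s\le E\sigma_1+\log m\sum_t\sigma_t.$$
The halvings thus cost at most $3mn(E+\log m\log n)$. Since $m\ge n\ge2$, the total is at most $8mn(E+\log^2m)$. ∎

### A.4 Proof of Theorem 5.4

Let $Y$ be a balanced list that meets at most $2^E$ orbits. For each member, fix a representation $w=(u_b)^g$, where $u_b$ is an orbit representative and $g=(g_x)_x\in G$. We regard $b$ and $g$ as functions of $w$.

A *line* of a table is obtained by fixing every index except the leading one. A sum of integers that are all at least 2 is at most their product. Writing $n_{\mathrm{lead}(R)}$ for the size of the leading slot, we therefore have
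$$\sum_R\ \sum_{s\text{ non-leading in }R}n_{\mathrm{lead}(R)}\,n_{x_s}\le N.\tag{1}$$

**Stage 1: balance the tables.** The count of a value in a table is determined by $b$, and is selectable at cost $N$ by Lemma A.1. At most $E$ halvings make $Y$ balanced on every table. This costs at most $EN$.

**Stage 2: balance the lines.** A unary table is already a line. Let $R$ have arity at least two, and let $n$ be the size of a largest non-leading slot. View $R$ as an $m\times n$ matrix whose columns are indexed by this slot. Then $m=|R|/n\ge n$, and $G$ acts by row and column permutations. Theorem 5.3 balances every column at cost at most $8|R|(E+\log^2N)$.

Now let the state consist of $b$ and the permutations $g_x$ for the non-leading slots of $R$. The logarithm of the number of states is at most
$$E+\sum_{s\text{ non-leading}}n_{x_s}\log n_{x_s}\le E+n\log N.$$
This state determines the multiset on every line of $R$. Each line lies inside one column, so the count of a value on it is selectable at cost $m$. Halving balances all lines of $R$ at cost at most $m(E+n\log N)\le|R|(E+\log N)$.

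Summed over the tables, this stage costs $O(N(E+\log^2N))$.

**Stage 3: align the lines.** Let $y$ be the leading type of some table. The *record* of $i\in[n_y]$ is the vector formed by the $i$-th entries of all lines in all tables led by $y$.

Let $T_y$ be the set of types in the non-leading slots of these tables, and use the state
$$\iota_y=\big(b,(g_x)_{x\in T_y}\big).$$
There are at most $2^{E_y}$ states, where $E_y=E+\log N\sum_{x\in T_y}n_x$. For a fixed state, the sequence of records is a fixed sequence permuted by $g_y$. In particular, the state determines the multiset of records.

Suppose this multiset is not constant on $Y$. Lemma A.3 gives a pattern on at most $\log(2n_y)$ lines whose number of matching records is not constant. This number is a function of one level set on each of those lines. It is therefore selectable at cost $n_y\log(2n_y)$. At most $E_y$ halvings make the multiset of records constant.

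By (1), the sum over all leading types satisfies
$$\sum_yn_yE_y\le N(E+\log N).\tag{2}$$
Hence this stage costs at most $N(E+\log N)\log(2N)$.

**Stage 4: order the records.** For each leading type $y$, choose a linear functional that is injective on its finitely many records. Applying it to each record gives a linear map $\Phi_y$ into $\mathbb R^{n_y}$, and $\Phi_y(Y)$ is balanced.

If $y$ is anchored, pin all coordinates of $\Phi_y(Y)$, at cost at most $n_y^2$. Each anchored type has a non-leading occurrence, so these costs sum to at most $N$ by (1).

If $y$ is free, then $\Phi_y(Y)$ meets at most $2^{E_y}$ orbits of $G_y$, by the description in Stage 3. Cut it to one orbit at cost at most $\lambda_*E_yn_y$. By (2), these costs sum to at most $\lambda_*N(E+\log N)$.

Take two surviving arrays $w,w'$. They agree on every table whose leading type is anchored. For each free $y$, some element of $G_y$ carries the records of $w$ to those of $w'$. Apply these elements together, with the identity on all anchored types. Every non-leading slot has an anchored type, so this element of $G$ carries $w$ to $w'$.

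The total cost is $O\big(N(E+\log N)(\log N+\lambda_*)\big)$. Dividing by $EN$ proves the overhead bound. For the full group we may take $\lambda_*=1$, and Proposition 5.2 gives the degree bound. ∎

### A.5 Proof of Theorem 5.5

Let there be $n$ blocks of size $a$, so that $N=an$. Let $Y$ be balanced and meet at most $2^E$ orbits. We use the orbit as the state. The *profile* of a block is its multiset of entries, viewed as a vector of counts indexed by the finitely many values that occur.

**Stage 1: profiles.** Suppose the multiset of block profiles is not constant. Lemma A.3 gives a pattern, prescribing the counts of at most $\log(2n)$ values, whose number of matching blocks is not constant. This number is determined by the level sets of those values on $X$. It is therefore selectable at cost $N\log(2n)$. Halving makes the multiset of profiles constant at total cost at most $EN\log(2n)$.

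**Stage 2: block orbits.** For a profile $p$, let $n_p$ be its multiplicity, which is now constant. Let $\varphi_p(w)$ be the multiset of $K$-orbits of the blocks of $w$ with profile $p$. It is determined by the state. We claim that it is selectable at cost
$$N+2n_p\lambda(K)(E+\log n)a.\tag{3}$$

Fix $w$. For each block of $w$ with a different profile, take an elementary symmetric polynomial that distinguishes this block from $p$, and subtract its value at $p$. The product of these factors has degree at most $N$. If it is nonzero at $w'\in Y$, then every $p$-block of $w'$ is in the position of a $p$-block of $w$. Both arrays have $n_p$ such blocks, so their positions agree.

At most $n2^E$ orbits of $K$ occur among the $p$-blocks of members of $Y$, and the union of these orbits is balanced. By Proposition 5.2, each has an indicator of degree at most $2\lambda(K)(E+\log n)a$ on this union. For each $p$-block of $w$, multiply by the indicator of its orbit. This proves (3).

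Halve while some $\varphi_p$ is not constant. There are at most $E$ halvings, and each profile is used at most once. Since $\sum_pn_p=n$, the total cost is at most $EN+2\lambda(K)(E+\log n)N$. The multiset of block orbits is now constant.

**Stage 3: block positions.** Take a generic linear combination $\psi$ of the $K$-invariants of degree at most $D(K)\le2\lambda(K)a$. It has distinct values on the finitely many block orbits that occur. Applying $\psi$ to each block maps $Y$ to a balanced list in $\mathbb R^n$ that meets at most $2^E$ orbits of $L$.

Cut this list to one orbit. The lifted cost is at most $2\lambda(K)\lambda(L)EN$. For any two survivors, an element of $L$ matches their blocks so that corresponding blocks lie in the same $K$-orbit. The survivors therefore lie in one orbit of $K\wr L$. Adding the three costs proves the theorem. ∎

### A.6 Proof of Theorem 5.6

We use Theorem 1.1 of Maróti (2002). A primitive group $G$ on $N$ points satisfies one of the following:

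1. $A_m^r\le G\le S_m\wr S_r$, where $S_m$ acts on $k$-subsets and the wreath product has its product action on $N=\binom mk^r$ points.
2. $G$ is one of the four 4-transitive Mathieu groups.
3. $|G|<N^{1+\lfloor\log N\rfloor}$.

Proposition 5.2 handles cases 2 and 3. In case 1, we may assume $1\le k\le m/2$. Put $s=kr$. If $s=1$, then $G$ is $S_N$ or the excluded group $A_N$. So assume $s\ge2$. Then $s\le\log N$ and $m^2\le3N$.

Regard the points of $X$ as the $s$-subsets of $\Gamma=[r]\times[m]$ that have $k$ elements in each copy of $[m]$. We form a matrix with columns indexed by $\Gamma$. Its rows are indexed by the $(s-1)$-subsets contained in some point. Each such subset extends to $m-k+1\ge m/2$ points, so there are at most $2sN/m$ rows.

At position $(S,j)$, put $w(S\cup\{j\})$ if $S\cup\{j\}$ is a point. Otherwise put a fixed constant that occurs nowhere in $Y$. If necessary, add rows of this constant until there are at least as many rows as columns. The matrix has at most
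$$\max\{2srN,\ r^2m^2\}\le3s^2N$$
entries. Each entry of $w$ appears exactly $s$ times, so the list of matrices is balanced. The group $G$ acts on it by row and column permutations.

Apply Theorem 5.3, at cost $O(s^2N(E+\log^2N))$. Column $j$ contains each point of $X_j=\{S\in X:j\in S\}$ exactly once. Thus $Y$ is now balanced on every $X_j$, and $|X_j|=Nk/m$.

Use $w$ itself as the state. There are at most $2^E(rm)!$ states. While $|Y|>1$, a level set on some $X_j$ is not constant, so we can halve at cost $Nk/m$. This reaches a single array at additional cost at most $EN+sN\log(rm)$. The total cost is $O(EN\log^4N)$. ∎

### A.7 Proofs of Theorem 5.7 and Corollary 5.8

At depth 0, Proposition 5.2 and Theorem 5.6 give overhead $O(\log^4N)$. By Theorems 5.4 and 5.5, each further level at most doubles the exponent of the logarithm. Proposition 5.2 then proves Theorem 5.7.

For the corollary, apply Theorems 4.1 and 5.4 to the following schemas.

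- A tensor has one type and the table $(x,\dots,x)$.
- A matrix has two types and the table $(x,y)$.
- An MLP has one type per hidden layer and one binary table between consecutive hidden layers. Each hidden layer also has a unary table, whose channels hold its biases and any input or output weights. Output biases are themselves invariants. Here $k=2$, $\Delta\le3$ and $P\le N\le2P$.

To include sign changes, replace each hidden neuron $i$ by two indices $(i,\pm1)$. Replace a hidden-to-hidden weight $w(i,j)$ by the entries $\varepsilon\varepsilon'w(i,j)$ at $((i,\varepsilon),(j,\varepsilon'))$. Replace a unary entry $w(i)$ by $\varepsilon w(i)$ at $(i,\varepsilon)$. This is an injective linear map that is equivariant for $\prod_l(S_2\wr S_{n_l})$. Each factor has overhead $O(\log P)$ by Theorem 5.5, so Theorem 5.4 again gives degree $O(P\log^2P)$.

For the lower bound, the two arrays constructed in Appendix B are nonnegative. If a signed permutation related them, taking absolute values would show that an ordinary permutation relates them. They thus remain inequivalent, and every invariant of the signed group is also permutation-invariant. ∎

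## B Proof of Theorem 4.1

**Choosing large tables.** Go through the non-unary tables in decreasing order of size. Choose a table whenever it shares no type with a previously chosen one. Let $M$ be the total size of the chosen tables.

Each non-unary table shares a type with a chosen table that is at least as large. Each chosen table shares a type with at most $k\Delta$ tables. The non-unary tables therefore have total size at most $k\Delta M$. By connectivity, every type occurs in a non-unary table, so the unary tables have no larger total size. Hence
$$M\ge N/(2k\Delta).\tag{4}$$

**A closed walk.** A *link* is a table together with two different slots, its entrance and its exit. We construct a cyclic sequence of links $1,\dots,J$ in which each exit has the same type as the next entrance.

Take a spanning tree of the graph of types. Assign to each tree edge a table containing its endpoints, and walk around the tree, using each edge twice. If there is only one type, start with the empty walk at that type. For each chosen table, insert four links at one visit to the type of its first slot. These links go back and forth between its first two slots. Call the first of the four *heavy*, and call all other links *light*.

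We have $J\ge4$, and no two heavy links are consecutive. A table receives at most $k-1$ tree edges, so it is used by at most $2k+2$ links.

**Index sets.** Let $p_s$ be the $s$-th odd prime. For slot $s$ of a heavy link $j$, with type $x$, let $\ell_{j,s}$ be the largest power of $p_s$ that is at most $n_x/(4k)$. We allow the power 1. Put $L_j=\prod_s\ell_{j,s}$ for a heavy link and $L_j=1$ for a light link.

Every $L_j$ is odd. Since $\ell_{j,s}>n_x/(4kp_s)$, inequality (4) gives
$$\sum_jL_j\ge\frac{M}{\prod_{s=1}^k4kp_s}\ge c_kN/\Delta.\tag{5}$$

At the junction of links $j-1$ and $j$, reserve a set $U_j\cong\mathbb Z_2\times\mathbb Z_\ell$ in their common type. Here $\ell$ is the length assigned to the adjacent heavy slot if there is one, and $\ell=1$ otherwise. The $\mathbb Z_2$ coordinate is called the *side*. For each remaining slot of a heavy link, reserve a copy of $\mathbb Z_{\ell_{j,s}}$. For each remaining slot of a light link, reserve one element.

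These sets can be chosen pairwise disjoint. A type $x$ occurs in at most one heavy link, whose sets use at most $2k\cdot n_x/(4k)=n_x/2$ of its elements. Its other sets each have size at most 2. Together they use at most $2k(2k+2)\Delta\le6k^2\Delta\le n_x/2$ elements.

The product of the sets in the slots of link $j$ is a *box* $B_j$ in its table. The boxes are disjoint. Indeed, two intersecting boxes would use the same sets, and hence the same pair of junctions, which is impossible for $J\ge4$.

**The two arrays.** For an index in $B_j$, let $a,a'$ be its entrance and exit sides, and let $u_s$ be its cyclic coordinates. Define
$$v_j=\begin{cases}(-1)^{a+a'}\exp\big(2\pi\mathrm i\sum_su_s/\ell_{j,s}\big),&j\text{ heavy},\\(-1)^{a+a'},&j\text{ light}.\end{cases}$$
For $z\in\mathbb C^J$, let $w(z)$ equal $3j+\operatorname{Re}(z_jv_j)$ on $B_j$, and zero outside the boxes. Put
$$z^+=(1,1,\dots,1),\qquad z^-=(-1,1,\dots,1),\qquad w^\pm=w(z^\pm).$$

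**The arrays lie in different orbits.** An entry of $w^\pm$ in $B_j$ has the form
$$3j+\varepsilon\cos(2\pi u/L_j),\qquad u\in\mathbb Z,\quad\varepsilon=z_j^\pm(-1)^{a+a'}.$$
Its value determines $j$. It also determines $\varepsilon$, because $\cos(2\pi u/L_j)=-\cos(2\pi u'/L_j)$ would make $-1$ an $L_j$-th root of unity, whereas $L_j$ is odd.

Suppose a relabeling carries $w^+$ to $w^-$. It preserves every box, and hence every $U_j$. Two elements of $U_j$ have the same side exactly when they give the same $\varepsilon$ with the other indices of $B_j$ held fixed. The relabeling therefore either preserves the two sides of $U_j$ or exchanges them. Write $f_j=0$ or $f_j=1$ accordingly.

Preservation of $\varepsilon$ gives $z_j^-=z_j^+(-1)^{f_j+f_{j+1}}$ for every $j$. Multiplying around the cycle yields $-1=1$, a contradiction.

**Low-degree invariants agree.** Let $F$ be an invariant of degree less than $\sum_jL_j$. On the torus $|z_1|=\dots=|z_J|=1$, the function $F(w(z))$ is a linear combination of the linearly independent characters $\prod_jz_j^{e_j}$, with $e\in\mathbb Z^J$ and
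$$\sum_j|e_j|<\sum_jL_j.\tag{6}$$

Exchanging the sides of $U_j$ negates $z_{j-1}$ and $z_j$. By invariance, all exponents in a character with nonzero coefficient have the same parity.

Next, shift every cyclic coordinate of a heavy link $j$ by one. Its lengths are pairwise coprime, so this multiplies $z_j$ by a primitive $L_j$-th root of unity. It changes no other box, because the neighboring links are light. Thus $L_j$ divides $e_j$. This also holds trivially for light links.

If all exponents were odd, we would have $|e_j|\ge L_j$ for every $j$, contradicting (6). So all exponents are even, and $F(w^+)=F(w^-)$. Therefore $D(G)\ge\sum_jL_j$, and (5) completes the proof. ∎
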